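# On Efficient Robust Estimation of Order N/log N Random Elementary Chirps in Unknown Impulsive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the elementary chirp model when the signal-to-noise ratio is fixed and the number of components is of order $N/\log N$, where $N$ is the sample size. The frequency rates and phases are independent and uniform. The errors are independent and circularly symmetric, with a Gaussian part and finite variance. Their law is unknown and may change between finitely many known blocks.

We give a polynomial-time algorithm that has a finite number of stages and chooses its weights from the data. Even if an adversary replaces a sufficiently small fraction $\varepsilon$ of the samples, it finds the components above an explicit amplitude threshold, with $O(\varepsilon+1/\log N)$ misses and false detections per component. If all amplitudes exceed the threshold and there is no adversary, a leave-one-out step brings the estimate of a typical frequency rate arbitrarily close to asymptotic efficiency. The benchmark is the Cramér–Rao bound of the *one*-component model with *known* error law.

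For a suitable amplitude distribution, both conclusions hold with $\alpha N/\log N$ components for any $\alpha<\mathcal C$, where $\mathcal C$ is the Gaussian-input mutual information of the noise. No estimator can find more than $(\mathcal C+o(1))N/\log N$ components on average.

**Keywords:** Elementary chirp, frequency rate, outliers, weight function, Cramér–Rao bound, adaptive estimation, mutual information.

## 1. Introduction

The multiple component elementary chirp (MCEC) model is

$$y(t)=\sum_{k=1}^{p}A_ke^{i\beta_kt^2}+\epsilon(t),\qquad t=1,\dots,N. \tag{1}$$

The complex amplitudes $A_k$ and the frequency rates $\beta_k$ are unknown. In this paper $p$ is also unknown, and it grows with $N$.

Least squares estimators for (1) were studied in [11], a finite-step algorithm in [12], and weighted least squares estimators in [13]. Mittal, Kundu and Mitra [14] combined the last two ideas, aiming at an estimator that is robust, statistically efficient and easy to compute. They also proposed to learn the weights from squared residuals. Their theorems keep $p$ and the weight function fixed and assume identically distributed errors, while robustness is supported by experiments. Their data analysis, however, fits 41 components to 256 samples, and $256/\log256\approx46$. It is therefore natural to ask how many components can be estimated at all, and whether robustness, efficiency and computability survive up to that number.

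The closest work on the first question concerns sparse superposition codes. Joseph and Barron [9] reached the capacity of the Gaussian channel by successive thresholding with decaying amplitudes; see also [16]. Barbier, Dia and Macris [1] treated known non-Gaussian channels and expressed an algorithmic threshold through Fisher information. These results use random Gaussian dictionaries.

For deterministic dictionaries, Candès and Plan [2] allow order $N/\log N$ random components, with a small constant and coherence $O(1/\log N)$. Universality results for nearly deterministic matrices with proportional dimensions appear in [4]. Neither covers (1), where the parameter is continuous and chirps whose rates differ by $\pi/2$ have correlation about $1/\sqrt2$. Convex recovery of sinusoids with outliers is treated in [5].

Our contributions, all under Assumptions 1 and 2 below, are as follows.

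- Theorem 1 gives a polynomial-time estimator of the components above an explicit threshold. It needs no starting values and no knowledge of $p$, the amplitudes or the error law. Its loss grows at most linearly with a small fraction of adversarial outliers.
- Theorem 2 applies when all components exceed the threshold and there is no adversary. A typical frequency rate is then estimated as accurately, to first order and up to an arbitrarily small loss, as if the other components were absent and the error law were known.
- Theorem 3 and Corollary 1 show that, for a suitable amplitude distribution, these properties hold up to the largest number of components that any estimator can find.

We borrow successive thresholding from [9], the Lasso with transformed observations from [15], firm shrinkage from [7], the near/far analysis of convex spectral estimators from [18], and Le Cam's discretized one-step method [20]. Two arguments replace a restricted isometry assumption. The first is a sharp count of the false peaks of a nonlinearly transformed signal, which we turn into a dual certificate by a pigeonhole argument in the style of [17]. The second is a leave-one-out change of measure, which shows that errors in the other components do not affect the component being estimated.

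Section 2 presents the algorithms and their properties. Section 3 treats the number of estimable components, Section 4 discusses the weights, and Section 5 concludes. Proofs are in the appendices.

## 2. MCEC Model with Many Components

Put $n=N/\log N$, with natural logarithms. Distances between frequency rates are taken modulo $2\pi$. We write $\partial,\bar\partial$ for the derivatives with respect to $z,\bar z$.

**Assumption 1.** *The times $1,\dots,N$ are divided into $L$ known intervals $\mathcal T_\ell$, called blocks, with $|\mathcal T_\ell|/N\to\pi_\ell>0$. The errors are $\epsilon(t)=\sigma_0Z(t)+\epsilon'(t)$, where $\sigma_0>0$, $Z(t)\sim\mathcal{CN}(0,1)$, and all these variables are independent. The law of $\epsilon'(t)$ is circularly symmetric, has finite variance, and depends only on the index of the block.*

This includes a burst of high variance at a known place, as in the simulations of [14]. With $L=1$ it includes impulsive outliers at unknown random positions.

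**Assumption 2.** *We have $A_k=a_k\xi_k/\sqrt n$. The $\beta_k$ are uniform on $[0,2\pi)$, the $\xi_k$ are uniform on the unit circle, and all are independent of each other and of the errors. The $a_k\in[0,\bar a]$ are nonrandom, and $n^{-1}\sum_k\delta_{a_k}$ converges weakly to a finite nonzero measure $\nu$.*

Thus $p\sim\nu(\mathbb R)\,n$, and the signal power tends to $q_0=\int a^2\,d\nu$.

Let $f_{\ell,q}$ be the density of an error in block $\ell$ plus an independent $\mathcal{CN}(0,q)$ variable. Define the Fisher informations

$$J_\ell(q)=\int|\partial\log f_{\ell,q}|^2f_{\ell,q},\qquad J(q)=\sum_\ell\pi_\ell J_\ell(q).$$

Since $\sigma_0>0$, they are positive, finite, continuous and nonincreasing on $[0,\infty)$. Put

$$q(\lambda)=\int_{[0,\lambda]}a^2\,d\nu(a),\qquad \lambda^*=\sup\{\lambda\ge0:\lambda^2J(q(\lambda))\le1\}. \tag{2}$$

We observe a sequence $\tilde y$ that differs from $y$ at no more than $\varepsilon N$ times. The positions and values of the changes may depend on everything else.

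### 2.1. Sequential Robust Algorithm

Let $\Gamma=\{2\pi j/M:0\le j<M\}$, where $M=N^2\lceil\log N\rceil$. Divide $[0,2\pi)$ into $N$ equal half-open intervals $I$, called cells. For a finitely supported complex measure $\mu$, put

$$S\mu(t)=n^{-1/2}\sum_\gamma\mu(\gamma)e^{i\gamma t^2}.$$

Consider the nonzero functions $\chi(z)=z\,h(|z|^2)$ with $h\in C_c^\infty(0,\infty)$ real. Fix a sequence $\chi_1,\chi_2,\dots$ that is dense among them in the supremum norm.

The algorithm has one tuning integer $m$, and we put $\theta=1/m$. Every $U$ below is a fresh uniform variable on $[0,1]$. Start with the residual $\hat y=\tilde y$ and an empty list, and perform $m$ stages of the following four steps. If a division by zero occurs, stop.

**Step 1.** In each block, let $\hat c_i$ and $\hat d_i$ be the averages of the real numbers $\partial\chi_i(\hat y(t))$ and $|\chi_i(\hat y(t))|^2$. Choose $i\le m$ to maximize $\hat c_i/\sqrt{\hat d_i}+U_i/m$. On that block put $\hat z(t)=\chi_i(\hat y(t))/\hat c_i$ and $\hat J_t=\hat c_i^2/\hat d_i$. Then put

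$$\hat u=\Big(\frac1N\sum_t\hat J_t\Big)^{-1/2},\qquad \hat w_t=\hat u^2\hat J_t.$$

**Step 2.** Put $\hat\lambda_0=\hat u+1/m$, $\hat\lambda_1=\hat u+(2+U)/m$ and $\hat\lambda_2=\hat\lambda_1+m^{-3}$. For these three values of $\hat\lambda$, compute approximate minimizers $\hat\mu_0,\hat\mu_1,\hat\mu_2$, over measures on $\Gamma$, of

$$Q(\mu)=\frac1{2N}\sum_t\hat w_t|\hat z(t)-S\mu(t)|^2+\frac1n\sum_I\Big(\hat\lambda|\mu|(I)+\frac\theta2|\mu|(I)^2\Big). \tag{3}$$

**Step 3.** Add to the list every cell not yet listed for which $|\hat\mu_0(I)|\ge1/(4m)$. Its frequency rate $\hat\beta$ is a median of $|\hat\mu_0|$ on $I$. Its amplitude is

$$\hat A=n^{-1/2}\big(\hat\lambda_0+(1+\theta)|\hat\mu_0(I)|\big)\frac{\hat\mu_0(I)}{|\hat\mu_0(I)|}.$$

**Step 4.** Replace $\hat y$ by $\hat y-(1+\theta)m^3\big(\hat\lambda_2S\hat\mu_1-\hat\lambda_1S\hat\mu_2\big)$.

In Step 2 we use $N$ Frank–Wolfe iterations. Since $Q(0)=\hat u^2/2$, a minimizer has total variation at most $n\hat u$. Replace $|\mu|(I)$ in (3) by variables $x_I\ge|\mu|(I)$ with $\sum_Ix_I\le n\hat u$. This gives a convex quadratic with curvature constant at most $8n\hat u^2$. After $N$ iterations the objective is within twice this constant, divided by $N+2$, of its minimum [8, Theorem 1]. The error is thus $O(\hat u^2/\log N)$. Each iteration needs one FFT of length $M$, so for fixed $m$ the algorithm uses $O(N^3\log^2N)$ arithmetic operations.

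To measure accuracy, match some list entries one-to-one with components. A matched pair costs

$$\min\{1,\;n|\hat A-A_k|^2+N^4|\hat\beta-\beta_k|^2\}.$$

Each unmatched entry costs 1, as does each unmatched component with $a_k\ge\underline a$. Let $\mathcal E(\underline a)$ be the least total cost divided by $n$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\underline a>\lambda^*$ and $\delta>0$. For every sufficiently large $m$ there are $\varepsilon_0>0$, $K$ and $N_0$, depending on these quantities and on the model, such that*

$$\Pr\Big\{\mathcal E(\underline a)\le K\Big(\varepsilon+\frac1{\log N}\Big)\Big\}\ge1-\delta$$

*for all $N\ge N_0$, all $\varepsilon\le\varepsilon_0$ and every rule for replacing at most $\varepsilon N$ samples.*

**Proof.** See Appendix B.

The condition in (2) has a simple meaning. Once the components above $\lambda$ are removed, the others act as Gaussian noise of power $q(\lambda)$. The next stage then reaches down to the level $J(q(\lambda))^{-1/2}$.

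### 2.2. Efficient Correction

Put $\tau_t=(t/N)^2$ and $M'=N^2\lceil\sqrt{\log N}\rceil$. For each list entry, do the following.

1. Round $\hat A$ to $\tilde A\in N^{-1/2}(\mathbb Z+i\mathbb Z)$ and $\hat\beta$ to $\tilde\beta\in2\pi\mathbb Z/M'$.
2. Run the algorithm on $\tilde y(t)-\tilde Ae^{i\tilde\beta t^2}$ with the same variables $U$. Apply Step 1 once more to its final residual, obtaining $\hat z$ and $\hat w$.
3. Let $\hat\tau=N^{-1}\sum_t\hat w_t\tau_t$ and $\hat V=N^{-1}\sum_t\hat w_t(\tau_t-\hat\tau)^2$. Put

$$\hat P=\frac1N\sum_t\hat w_t(\tau_t-\hat\tau)\hat z(t)e^{-i\tilde\beta t^2},\qquad \breve\beta=\tilde\beta+\frac{\operatorname{Im}(\hat P/\tilde A)}{N^2\hat V}. \tag{4}$$

Discard the correction if it is undefined or exceeds $N^{-2}(\log N)^{-1/4}$ in absolute value.

Formula (4) is a counterpart of the weighted update in [14]. The total cost is $O(N^4\log^2N)$. Because large corrections are discarded, Theorem 1 holds for the corrected list with $1/\sqrt{\log N}$ in place of $1/\log N$.

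Let $V_0$ be the limit of $\hat V$ when the weights are replaced by $w_t^*=J_\ell(0)/J(0)$ for $t\in\mathcal T_\ell$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\varepsilon=0$, and suppose that all $a_k\ge\underline a$ for a fixed $\underline a>\lambda^*$. Choose $k$ uniformly from $\{1,\dots,p\}$, independently of everything else. Let $\breve\beta_k$ be the corrected rate of the entry from the cell containing $\beta_k$, or $0$ if there is none. Then there are random variables*

$$\mathcal G_N\xrightarrow{d}\mathcal N\Big(0,\frac1{2J(0)V_0}\Big)$$

*such that, for every $\delta>0$,*

$$\lim_{m\to\infty}\limsup_{N\to\infty}\Pr\Big\{\big|N^{5/2}|A_k|(\breve\beta_k-\beta_k)-\mathcal G_N\big|>\delta\Big\}=0.$$

**Proof.** See Appendix B.

In the one-component model with known error law and unknown amplitude $A$, the efficient information for $\beta$ is

$$2|A|^2\min_x\sum_\ell J_\ell(0)\sum_{t\in\mathcal T_\ell}(t^2-x)^2\sim2|A|^2N^5J(0)V_0.$$

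The variance in Theorem 2 is therefore the Cramér–Rao bound of that model. For $\mathcal{CN}(0,\sigma^2)$ errors it equals $45\sigma^2/8$, the constant obtained for fixed $p$ in [11]. If $m$ tends to infinity slowly enough, the normalized error converges in distribution to this normal law.

## 3. Number of Estimable Components

Put

$$\mathcal C=\int_0^{q_0}J(q)\,dq.$$

De Bruijn's identity [3] states that the differential entropy of $f_{\ell,q}$ has derivative $J_\ell(q)$ in $q$. Hence $\mathcal C$ is the mutual information between a $\mathcal{CN}(0,q_0)$ input and its noisy version, averaged over the blocks.

**Theorem 3.** *Let Assumptions 1 and 2 hold. For any estimator based on $y$ that lists at most $N$ frequency rates, the expected number of $\beta_k$ within $N^{-2}$ of the list is at most $(\mathcal C+o(1))N/\log N$.*

**Proof.** See Appendix B.

**Corollary 1.** *Fix errors satisfying Assumption 1, a power $q_0>0$, and $0<\alpha<\mathcal C$. There are amplitudes satisfying Assumption 2, with limiting power $q_0$ and $p\sim\alpha N/\log N$, such that all $a_k\ge\underline a$ for some fixed $\underline a>\lambda^*$. Theorems 1 and 2 then apply with every component above the threshold.*

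**Proof.** See Appendix B.

So at a given signal power, the largest number of components that can almost all be found is $\mathcal CN/\log N$ to first order. Requiring polynomial time, adaptation to the error law, stability under a small fraction of arbitrary outliers and efficiency does not reduce this number. For equal amplitudes, (2) gives the sufficient condition $\alpha<q_0J(q_0)$.

## 4. Choice of Weight Function

For large $m$, the weight that Step 1 gives to block $\ell$ is close to $J_\ell(q)/J(q)$, where $q$ is the signal power not yet removed. The weights therefore change from stage to stage.

For Gaussian errors with variances $\sigma_\ell^2$,

$$J_\ell(q)=\frac1{\sigma_\ell^2+q},\qquad \mathcal C=\sum_\ell\pi_\ell\log\Big(1+\frac{q_0}{\sigma_\ell^2}\Big).$$

Here the weight is the inverse of the current mean squared residual. This supports the rule proposed in [14], if it is reapplied after each stage. A noisy block keeps much of its weight while strong components remain, and loses it as they are removed.

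For example, take $q_0=64$, with variance 30 on one fifth of the samples and variance 0.5 elsewhere. Then $\mathcal C\approx4.12$, whereas white Gaussian noise of the same average variance gives $\mathcal C\approx2.40$. For outliers at random positions, the function $\chi_i$ does the downweighting.

## 5. Conclusion

For random rates and phases, and errors as in Assumption 1, robust and efficient estimation is possible in polynomial time with order $N/\log N$ components above the threshold (2). For a suitable amplitude distribution it is possible up to the information limit.

The results are asymptotic, the constants are not optimized, and no numerical study is reported. We do not claim that $\lambda^*$ is optimal for every $\nu$, and we do not determine the largest admissible $\varepsilon_0$. Efficiency is proved for outliers that belong to the error law, but not under adversarial replacement.

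## Appendix A. One Fit

Write $\|v\|^2=N^{-1}\sum_t|v(t)|^2$ and $\phi_k(t)=e^{i\beta_kt^2}$. Positive constants $c,C$ do not depend on $N$ and may change from line to line. "With high probability" means with probability tending to one. A subscript $-k$ means that component $k$ is omitted. Put

$$d(\gamma)=\min\{1,\;N^2\min_k|\gamma-\beta_k|\},$$

and call $\gamma\in\Gamma$ *far* if $d(\gamma)=1$.

For $s\ne t$, the pair $(\xi_k\phi_k(s),\xi_k\phi_k(t))$ is uniform on the two-dimensional torus. Hence the arrays

$$\Xi_t=(\epsilon(t),\xi_1\phi_1(t),\dots,\xi_p\phi_p(t)),\qquad t\le N,$$

are **pairwise independent**. Each has a rotation invariant law. By the central limit theorem, $y(t)$ converges in law to $f_{\ell,q_0}$ for $t\in\mathcal T_\ell$.

We use three standard inequalities.

- *Freedman [6].* A real martingale starting at zero, with differences bounded by $b$ and predictable variation at most $v$, exceeds $x$ with probability at most $\exp\{-x^2/(2v+2bx)\}$.
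- *McDiarmid [10].* If $F$ depends on $N'$ independent variables and changes by at most 1 when one of them changes, then $\Pr\{F\le EF-x\}\le e^{-2x^2/N'}$.
- *Matrix Chernoff [19].* Let independent positive semidefinite $N\times N$ matrices have norms at most 1, and let their expected sum have norm $b$. For $x\ge b$, their sum has norm at least $x$ with probability at most $N(eb/x)^x$.

**Lemma 1.** *For large $N$ the following hold.*

*(a) If $|x_t|\le1$, the mean of $|N^{-1}\sum_tx_te^{i\gamma t^2}|^4$ over $\gamma\in[0,2\pi)$, or over $\gamma\in\Gamma$, is at most $CN^{-2}\log N$. The same holds with $2\gamma$ in the exponent.*

*(b) There is $\kappa>0$, depending only on the blocks, such that $|\sum_{t\in\mathcal T_\ell}e^{i\gamma t^2}|\le(1-\kappa)|\mathcal T_\ell|$ whenever $|\gamma|\ge N^{-2}$ modulo $2\pi$.*

*(c) With high probability, $\|\sum_kx_k\phi_k\|^2\le\log N\sum_k|x_k|^2$ for all $x\in\mathbb C^p$.*

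**Proof.** (a) Expand the fourth power. The equation $t_1^2+t_2^2=t_3^2+t_4^2$ has $O(N^2\log N)$ solutions, by the classical mean square bound for the number of representations as a sum of two squares. Since $M>4N^2$, averaging over $\Gamma$ selects the same solutions.

(b) Otherwise, along a subsequence, $e^{i\gamma t^2}$ is within $o(1)$ of a constant in mean over a block. Let $H=\lfloor|\mathcal T_\ell|/4\rfloor$. Use the identity

$$(t+h+h')^2-(t+h)^2-(t+h')^2+t^2=2hh'$$

and average over $t$ in the first half of the block. This gives $2\gamma hh'=o(1)$ modulo $2\pi$, uniformly for $h,h'\le H$.

If $x,2x,\dots,Hx$ are all within $\eta<1$ of $2\pi\mathbb Z$, then $x$ is within $\eta/H$ of it. Applying this twice gives $2\gamma=o(N^{-2})$ modulo $2\pi$. As $|\gamma|\ge N^{-2}$, we must have $\gamma=\pi+o(N^{-2})$. Then $e^{i\gamma t^2}=(-1)^t+o(1)$, which is not close to a constant.

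(c) The matrices $\phi_k\phi_k^*/N$ have norm 1 and mean $N^{-1}\mathrm{Id}$. Apply the matrix Chernoff inequality with $x=\log N$. ∎

For the rest of this appendix, fix the following nonrandom quantities. Except for $\theta$, they may depend on $N$.

- Functions $\psi_t$, equal on each block to a bounded real multiple of a fixed $\chi_i$, with $E\,\partial\psi_t(y(t))=1$.
- Weights $w_t\in[c,C]$, constant on blocks, with average 1.
- The number $u>0$ given by $u^2=N^{-1}\sum_tw_t^2E|\psi_t(y(t))|^2$.
- A level $\lambda\in[u+c,C]$ and a constant $\theta>0$ with $\theta\bar a\le\kappa\lambda/2$.

Define

$$s_k=\frac{(a_k-\lambda)_+}{1+\theta},\qquad b_k=a_k-s_k,\qquad \mu^*=\sum_ks_k\xi_k\delta_{\beta_k},$$

$$r(t)=\psi_t(y(t))-S\mu^*(t),\qquad Tv(\gamma)=\frac{\sqrt n}N\sum_tw_tv(t)e^{-i\gamma t^2}.$$

Note that $0\le b_k\le\lambda+\theta s_k$, with equality on the right if $s_k>0$. Taylor's formula gives

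$$r=r_{-k}+n^{-1/2}\Big[\big(a_k\,\partial\psi(y_{-k})-s_k\big)\xi_k\phi_k+a_k\,\bar\partial\psi(y_{-k})\,\overline{\xi_k\phi_k}\Big]+O(1/n), \tag{A.1}$$

uniformly in $t$. Here $E\,\partial\psi(y_{-k})=1+O(n^{-1/2})$. By rotation invariance, $E\,\bar\partial\psi(y_{-k})=0$ and $Er=0$. The same expansion gives $E[\psi(y)\overline{\xi_k\phi_k}]=a_k/\sqrt n+O(1/n)$, so

$$E|r(t)|^2=E|\psi_t(y(t))|^2-\frac1n\sum_ks_k(2a_k-s_k)+o(1)\le E|\psi_t(y(t))|^2+o(1). \tag{A.2}$$

Fix $\eta>0$ such that

$$u+4\eta\le\lambda,\qquad(\lambda+\theta\bar a)(1-\kappa)+4\eta\le\lambda.$$

A *false peak* is a far point $\gamma$ with $|Tr(\gamma)|>\lambda-\eta$.

**Lemma 2.** *For some $c_0\in(0,1)$, with high probability there are at most $N^{1-c_0}$ false peaks.*

**Proof.** Reveal the errors one at a time, and then the pairs $(\xi_k,\beta_k)$ one at a time. Let $E_i$ denote conditional expectation after step $i$. Let $e_i(t)$ be the martingale differences of $r(t)$, and put $D_i=Te_i(\gamma)$.

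In an error step only one $e_i(t)$ is nonzero, and it is $O(1)$, so $D_i=O(\sqrt n/N)$. In a component step $e_i(t)=O(n^{-1/2})$, so $D_i=O(1)$.

*The variance.* Given the past, the variables $e_i(t)$, $t\le N$, are centered and pairwise independent. For $|\omega|=1$, the predictable variation of $\operatorname{Re}(\bar\omega\,Tr(\gamma))$ is therefore

$$\mathcal V=\frac1{2N\log N}\sum_tw_t^2\Big(v_t+\operatorname{Re}\big(\bar\omega^2v_t'e^{-2i\gamma t^2}\big)\Big), \tag{A.3}$$

where $v_t=\sum_iE_{i-1}|e_i(t)|^2$ and $v_t'=\sum_iE_{i-1}e_i(t)^2$. Both are bounded functions of $\Xi_t$, and $Ev_t=E|r(t)|^2$.

By (A.2) and Chebyshev's inequality, $N^{-1}\sum_tw_t^2v_t\le u^2+\eta^2/2$ with high probability. By Lemma 1(a), $|N^{-1}\sum_tw_t^2v_t'e^{-2i\gamma t^2}|\le\eta^2/2$ outside $O(\log^2N)$ grid points. Thus, with high probability, outside those points and for all $\omega$,

$$\mathcal V\le\frac{(u+\eta)^2}{2\log N}. \tag{A.4}$$

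*The jumps.* Let $g_k(t)$ and $g_k'(t)$ be the conditional expectations of $\partial\psi_t(y_{-k}(t))$ and $\bar\partial\psi_t(y_{-k}(t))$ just before component $k$ is revealed. By (A.1), the difference at that step is

$$\frac{\xi_k}N\sum_tw_t\big(a_kg_k(t)-s_k\big)e^{i(\beta_k-\gamma)t^2}+\frac{a_k\bar\xi_k}N\sum_tw_tg_k'(t)e^{-i(\beta_k+\gamma)t^2}+O(n^{-1/2}). \tag{A.5}$$

Let $B_i$ be the indicator of $|D_i|>\log^{-2}N$. It vanishes in error steps. In component steps, (A.5) and Lemma 1(a) give

$$E_{i-1}B_i\le CN^{-2}\log^9N. \tag{A.6}$$

Now apply the same martingale decomposition to $N^{-1}\sum_tw_t(g_k(t)-Eg_k(t))e^{i\gamma't^2}$. Its differences are $O(n^{-1/2})$, and its predictable variation is $O(1/N)$ by the computation in (A.3). By Freedman's inequality it exceeds a given positive constant with probability $O(e^{-c\sqrt n})$.

This sum is $O(N^2)$-Lipschitz in $\gamma'$. A union bound over $k$ and $N^3$ equally spaced values of $\gamma'$ shows that it is $o_p(1)$ uniformly in $k$ and $\gamma'$. The same holds for $g_k'$. By (A.5) and Lemma 1(b), with high probability,

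$$|D_i|\le(\lambda+\theta\bar a)(1-\kappa)+\eta\le\lambda-3\eta\quad\text{for all }i\text{ and all far }\gamma. \tag{A.7}$$

*A joint tail bound.* Fix $\gamma$ and $\omega$. Put $x_i=\operatorname{Re}(\bar\omega D_i)$, $X=\sum_iD_i(1-B_i)$, $B=\sum_iB_i$ and $H=N/\log^9N$. For $0\le s=O(\log N)$, the identity $E_{i-1}x_i=0$ gives

$$E_{i-1}\big[e^{sx_i(1-B_i)}H^{B_i}\big]\le\exp\Big\{\frac{s^2}2e^{s/\log^2N}E_{i-1}x_i^2+(Cs+H)E_{i-1}B_i\Big\}.$$

By (A.6), the last terms sum to $o(1)$. Take $s=2x\log N/(u+\eta)^2$ and apply Markov's inequality to the resulting supermartingale. For fixed $x\ge0$ and $j\in\{0,1,2\}$,

$$\Pr\{\operatorname{Re}(\bar\omega X)\ge x,\ B\ge j,\ \text{(A.4) holds}\}\le N^{-j-x^2/(u+\eta)^2+o(1)}. \tag{A.8}$$

Under (A.7), a false peak requires one of the following:

- $B=0$ and $|X|>u+3\eta$;
- $B=1$ and $|X|>2\eta$;
- $B\ge2$.

Use a fixed finite set of directions $\omega$ and apply (A.8) with $x=u+2\eta$, $x=\eta$ and $x=0$, respectively. Each case, together with (A.4), has probability at most $N^{-1-c}$. Since $|\Gamma|=N^{2+o(1)}$, Markov's inequality completes the proof. ∎

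**Lemma 3.** *For some $c>0$, with high probability there is a vector $r_0$ such that $\|r_0-r\|\le N^{-c}$ and $|Tr_0(\gamma)|\le\lambda-\eta$ at every far point.*

**Proof.** Condition on the frequency rates. With high probability they satisfy Lemma 1(c) and give conditional probability at least $1/2$ to the event in Lemma 2. The far points are now fixed. The vector $r$ is an odd function of the array $\mathbf x$ of phases and errors, which has at most $2N$ independent symmetric entries.

Tile the plane by squares of side $\lambda-\eta$. Classify the arrays in the event of Lemma 2 by their set of false peaks, and by the square containing $Tr(\gamma)$ at each false peak. Since $|Tr|\le Cn$, there are at most $\exp(CN^{1-c_0}\log N)$ classes. Some class $\Omega$ therefore has probability at least $\exp(-N^{1-c_0/2})$.

For $\mathbf x',\mathbf x''\in\Omega$, the vector

$$r_0=\tfrac12\big(r(\mathbf x')-r(\mathbf x'')\big)$$

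satisfies the required bound. At a false peak the two values of $Tr$ lie in the same square. At any other far point both have modulus at most $\lambda-\eta$.

Let $F(\mathbf x)$ be the Hamming distance from $\mathbf x$ to $\Omega$. McDiarmid's inequality gives $\Pr(\Omega)\le e^{-(EF)^2/N}$, so $EF\le N^{1-c_0/4}$. With high probability we can thus choose $\mathbf x',\mathbf x''\in\Omega$ within distance $N^{1-c_0/5}$ of $\mathbf x$ and $-\mathbf x$, respectively.

The functions $\psi_t$ are bounded and Lipschitz. By Lemma 1(c), changing $j$ entries of the array changes $r$ by a vector of squared norm at most $C(j/N+j\log N/n)$. Since $r(\mathbf x)=\frac12(r(\mathbf x)-r(-\mathbf x))$, the result follows. ∎

We work on the event of Lemma 3 and write $Y=Tr_0$. Put $W(x)=N^{-1}\sum_tw_te^{-ix\tau_t}$, and define $\rho_k$ and $\zeta_k$ by

$$Y(\beta_k+x/N^2)=b_k\xi_kW(x)+\rho_k(x),\qquad\zeta_k=\sup_{|x|\le1}\big(|\rho_k(x)|+|\rho_k'(x)|\big).$$

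**Lemma 4.** $\sum_k\zeta_k^2=O_p(n/\log N)$.

**Proof.** We have $\rho_k(x)=\sum_{j\ge0}(-ix)^j\rho_{kj}/j!$, where

$$\rho_{kj}=T\big[\tau^j(r_0-n^{-1/2}b_k\xi_k\phi_k)\big](\beta_k).$$

Hence $\zeta_k^2\le C\sum_j(1+j)|\rho_{kj}|^2/j!$. By the dual form of Lemma 1(c), the part due to $r_0-r$ contributes at most $Cn\log N\,\|r_0-r\|^2=o(n/\log N)$ to the sum over $k$.

With $r$ in place of $r_0$, insert (A.1) and use $b_k=a_k-s_k$. Four terms arise, with the following second moments, uniformly in $j$ and $k$.

- The term from $r_{-k}$ gives $O(n/N)$, by averaging over $\beta_k$.
- The term from $\partial\psi(y_{-k})-1$ gives $O(1/n)$, by pairwise independence.
- The term from $\bar\partial\psi(y_{-k})$ gives $O(1/N)$, by averaging over $\beta_k$.
- The remainder gives $O(1/n)$.

Summing over $j$ and $k$ proves the lemma. ∎

Let $N_I$ be the number of frequency rates within $N^{-2}$ of the cell $I$. Call $I$ *empty* if $N_I=0$, *simple* if $N_I=1$ and that rate lies in $I$, and *crowded* otherwise. Counting pairs of rates, and rates near cell boundaries, gives

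$$E\sum_{I\text{ crowded}}N_I^2=O(p^2/N+p/N)=O(n/\log N). \tag{A.9}$$

**Proposition 1.** *Let $1/\log N\le\Delta\to0$, and suppose that*

$$\|\hat z-\psi(y)\|^2+\max_t|\hat w_t-w_t|^2+|\hat\lambda-\lambda|^2=O_p(\Delta).$$

*Let $\hat\mu$ minimize (3) on $\Gamma$ up to $O_p(1/\log N)$, and put*

$$R_I=|\hat\mu(I)-\mu^*(I)|^2+\sum_{\gamma\in I}d(\gamma)^2|\hat\mu(\gamma)|.$$

*Then $\|S\hat\mu-S\mu^*\|^2+n^{-1}\sum_IR_I=O_p(\Delta)$.*

**Proof.** Round each atom of $\mu^*$ down to $\Gamma$. It stays in its cell, so the penalty does not increase. By independence of the phases, $S\mu^*$ changes by $O_p(1/\log N)$ in norm. Hence $Q(\hat\mu)\le Q(\mu^*)+O_p(\Delta)$.

Expand the square in this inequality, and use $\|\hat w(\hat z-S\mu^*)-wr_0\|^2=O_p(\Delta)$. With $\hat s_I=|\hat\mu|(I)$ and $s_I=|\mu^*|(I)$, we obtain

$$c\|S\hat\mu-S\mu^*\|^2+\frac1n\sum_IG_I\le O_p(\Delta), \tag{A.10}$$

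where

$$G_I=\hat\lambda(\hat s_I-s_I)+\frac\theta2(\hat s_I^2-s_I^2)-\operatorname{Re}\sum_{\gamma\in I}Y(\gamma)\overline{(\hat\mu-\mu^*)(\gamma)}.$$

We may assume that $|\hat\lambda-\lambda|\le\eta/2$. We bound $G_I$ from below in three cases.

*Empty cells.* Lemma 3 gives $G_I\ge\eta\hat s_I/2+\theta\hat s_I^2/2\ge cR_I$.

*Simple cells whose component $k$ has $\zeta_k\le1$.* Rotate so that $\xi_k=1$. Write $\omega_\gamma=\hat\mu(\gamma)/|\hat\mu(\gamma)|$ and $b=\lambda+\theta s_k$. Since $s_kb_k=s_kb$ and $W(0)=1$,

$$G_I=\frac\theta2(\hat s_I-s_k)^2+\big(\hat\lambda-\lambda-\operatorname{Re}\rho_k(0)\big)(\hat s_I-s_k)+\sum_{\gamma\in I}H_\gamma|\hat\mu(\gamma)|,$$

where $H_\gamma=b+\operatorname{Re}\rho_k(0)-\operatorname{Re}(Y(\gamma)\bar\omega_\gamma)$.

At a far point, $H_\gamma\ge\eta-\zeta_k$. Otherwise $\gamma=\beta_k+x/N^2$ with $|x|=d(\gamma)<1$. Then $0\le b_k\le b$ gives

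$$H_\gamma\ge\frac b2\big(1-\operatorname{Re}(W(x)\bar\omega_\gamma)\big)-\zeta_k\big(|x|+|\omega_\gamma-1|\big).$$

Moreover, for $|\omega|=1$,

$$1-\operatorname{Re}(W(x)\bar\omega)=\frac1{2N}\sum_tw_t|e^{-ix\tau_t}-\omega|^2\ge c\big(x^2+|\omega-1|^2\big),$$

because $\|e^{-ix\tau}-\omega\|$ is at least $c|x|$ and at least $|\omega-1|-|x|$. In both situations,

$$H_\gamma\ge c\big(d(\gamma)^2+|\omega_\gamma-1|^2\big)-C\zeta_k^2.$$

Since $\zeta_k^2\hat s_I\le\bar a\zeta_k^2+\zeta_k|\hat s_I-s_k|$, it follows that

$$G_I\ge c\Big[(\hat s_I-s_k)^2+\sum_{\gamma\in I}\big(d(\gamma)^2+|\omega_\gamma-1|^2\big)|\hat\mu(\gamma)|\Big]-C\big(\zeta_k^2+|\hat\lambda-\lambda|^2\big).$$

The square bracket is at least $cR_I$. If $\hat s_I\le2\bar a$, this follows from the Cauchy–Schwarz inequality. Otherwise it follows from $|\hat\mu(I)-s_k|\le3(\hat s_I-s_k)$.

*Remaining cells.* Let $\zeta_I$ be the largest $\zeta_k$ among the rates within $N^{-2}$ of $I$. At all atoms in $I$ we have $|Y|\le C+\zeta_I$. Also $s_I\le\bar aN_I$ and $N_I\ge1$. The quadratic term in $G_I$ then gives

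$$G_I\ge cR_I-C(N_I^2+\zeta_I^2).$$

If such a cell is simple, then $N_I^2\le\zeta_I^2$.

Each $k$ is counted in at most two cells. Insert the three bounds in (A.10), and apply Lemma 4 and (A.9). ∎

## Appendix B. Proofs of the Main Results

***Proof of Theorem 1.*** It suffices to prove the following for every sequence $\varepsilon=\varepsilon_N\to0$, with $\Delta=\varepsilon+1/\log N$. For all values of the variables $U$ in a fixed set of probability at least $1-\delta/2$, we have $\mathcal E(\underline a)=O_p(\Delta)$ conditionally on them. Indeed, if the theorem failed, there would be $N_i\to\infty$ and $\varepsilon_i\to0$ with $\Pr\{\mathcal E>i\Delta\}>\delta$, contradicting dominated convergence.

*The scores.* Let $c_i(q)$ and $d_i(q)$ be the means of $\partial\chi_i$ and $|\chi_i|^2$ under $f_{\ell,q}$. Integration by parts gives

$$c_i(q)=-\int\chi_i\,(\partial\log f_{\ell,q})\,f_{\ell,q}.$$

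Hence $c_i^2/d_i\le J_\ell(q)$. By circular symmetry, $-\bar\partial\log f_{\ell,q}$ is $z$ times a real radial function, so the $\chi_i$ approximate it in $L^2(f_{\ell,q})$. By Dini's theorem,

$$\max_{i\le m}c_i(q)/\sqrt{d_i(q)}\longrightarrow\sqrt{J_\ell(q)}\quad\text{uniformly on }[0,q_0]\text{ as }m\to\infty. \tag{B.1}$$

*The stages.* We show by induction that, for almost all values of the variables $U$, the residual before stage $j$ satisfies

$$\frac1N\sum_t\min\{1,|\hat y(t)-y_j(t)|^2\}=O_p(\Delta). \tag{B.2}$$

Here $y_j$ is (1) with the same rates, phases and errors, and with nonrandom amplitudes $a_k^{(j)}\in[0,a_k]$ satisfying Assumption 2. Let $q_j$ be its limiting signal power. For $j=1$ take $y_1=y$.

Assume (B.2). The functions $\chi_i$, $\partial\chi_i$ and $|\chi_i|^2$ are bounded and Lipschitz. By pairwise independence, $\hat c_i$ and $\hat d_i$ are within $O_p(\sqrt\Delta)$ of $E\,\partial\chi_i(y_j(t))$ and $E|\chi_i(y_j(t))|^2$. These expectations converge to $c_i(q_j)$ and $d_i(q_j)>0$.

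For almost all $U_i$, the limiting criterion in Step 1 has a unique maximizer in each block. It is selected with high probability, and by (B.1) its $c_i(q_j)$ is positive for large $m$. Define $\psi,w,u,\lambda_0,\lambda_1,\lambda_2$ as in Steps 1 and 2, using these maximizers and using expectations in place of averages.

These quantities converge as $N\to\infty$, and they satisfy the conditions of Appendix A. The identity for $u^2$ follows from $w_t=u^2/E|\psi_t(y_j(t))|^2$. The condition on $\theta$ holds for large $m$ because $\lim u\ge J(0)^{-1/2}$. Thus Proposition 1 applies to all three fits.

Consequently (B.2) holds at stage $j+1$, with each amplitude $a$ replaced by

$$a-m^3\big[\lambda_2(a-\lambda_1)_+-\lambda_1(a-\lambda_2)_+\big].$$

This continuous map equals $a$ for $a\le\lambda_1$, vanishes for $a\ge\lambda_2$, and takes values in $[0,a]$. It converges uniformly on $[0,\bar a]$ as $N\to\infty$, so Assumption 2 is preserved.

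*Descent of the thresholds.* Let $\lambda_{1,j},\lambda_{2,j}$ be the limiting thresholds at stage $j$, and put $\mathcal B=\bigcup_{j\le m}[\lambda_{1,j},\lambda_{2,j}]$. Given the earlier variables $U$, the $j$th interval contains a specified point with probability at most $m^{-2}$. Hence $E\nu(\mathcal B)\le\nu(\mathbb R)/m$.

Call the variables $U$ *good* if $\nu(\mathcal B)\le m^{-1/2}$. This has probability at least $1-\nu(\mathbb R)m^{-1/2}$, and we assume it from now on.

Put $\Lambda_0=\bar a+\underline a$ and $\Lambda_j=\min(\Lambda_{j-1},\lambda_{2,j})$. In the limit, an amplitude above $\Lambda_j$ and outside $\mathcal B$ has been removed after $j$ stages. Therefore

$$q_{j+1}\le q(\Lambda_j)+\bar a^2m^{-1/2}. \tag{B.3}$$

The function $\lambda-J(q(\lambda))^{-1/2}$ is lower semicontinuous, and by (2) it is positive on $[\underline a,\Lambda_0]$. It is thus at least some $2\eta_0>0$ there, with $\eta_0$ independent of $m$. For large $m$, (B.1) and (B.3) give

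$$\lambda_{2,j+1}\le J(q(\Lambda_j))^{-1/2}+\eta_0\le\Lambda_j-\eta_0\quad\text{whenever }\Lambda_j\ge\underline a.$$

If also $m>\bar a/\eta_0$, then $\Lambda_m<\underline a$.

*The list.* Call a cell *regular* if it is not crowded and $R_I\le(8m)^{-2}$ for the fit $\hat\mu_0$ of every stage. By Proposition 1 and (A.9), the irregular cells and the components in them number $O_p(n\Delta)$. Leave these unmatched. A regular empty cell is never listed.

Consider a regular simple cell with component $k$. Its amplitude is unchanged until the first stage with $a_k>\lambda_1$. At that stage $s_k\ge1/(2m)$ in the fit $\hat\mu_0$, so the cell is listed then, if not before. If $a_k\ge\underline a$, such a stage exists for large $N$.

At the stage when the cell is listed, we therefore have $a_k^{(j)}=a_k$ and $s_k\ge1/(8m)$. In particular $a_k=\lambda_0+(1+\theta)s_k$, and so

$$n|\hat A-A_k|^2\le C\big(R_I+|\hat\lambda_0-\lambda_0|^2\big).$$

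At least half of the mass $|\hat\mu_0|(I)$ is as far from $\beta_k$ as the median is. Hence

$$\min\{1,N^4|\hat\beta-\beta_k|^2\}\le8mR_I.$$

Match this entry with component $k$. Summing over cells and stages gives $\mathcal E(\underline a)=O_p(\Delta)$. ∎

***Proof of Theorem 2.*** Fix a large $m$ and good values of the variables $U$, including values for the extra Step 1 that produce no ties.

*Discretization.* By the preceding proof, a uniformly chosen component is matched within its own cell with high probability, at cost $O_p(1/\log N)$. So $(\tilde A,\tilde\beta)$ differs from the rounded value of $(A_k,\beta_k)$ by $O_p(1)$ lattice steps.

It therefore suffices to prove the expansion (B.5) below for each fixed lattice offset and each nonrandom sequence $k=k_N$. Then $(\tilde A,\tilde\beta)$ is a function of $(A_k,\beta_k)$, and $\tilde\beta$ is uniform on its lattice. The input to the second run is $y_{-k}+h$, where

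$$h(t)=A_ke^{i\beta_kt^2}-\tilde Ae^{i\tilde\beta t^2}=e^{i\tilde\beta t^2}\Big[A_k-\tilde A+iA_kN^2(\beta_k-\tilde\beta)\tau_t+o(N^{-1/2})\Big].$$

In particular, $\max_t|h(t)|=O(N^{-1/2})$.

*Removing the other components.* First suppose that the input is $y_{-k}$. The proof of Theorem 1 applies to it, with the same limiting thresholds. Let $y'$ be its ideal residual after $m$ stages. Let $\psi,w,\bar\tau,V$ be the nonrandom quantities corresponding to the extra Step 1, with $\bar\tau$ and $V$ the analogues of $\hat\tau$ and $\hat V$.

The vector

$$v=\hat w(\tau-\hat\tau)\hat z-w(\tau-\bar\tau)\psi(y')$$

has norm $o_p(1)$ and is independent of $\tilde\beta$. Since $M'>N^2$, the conditional second moment of $N^{-1/2}\sum_tv(t)e^{-i\tilde\beta t^2}$ given $v$ is $\|v\|^2$. This sum is therefore $o_p(1)$. Also $\hat V=V+o_p(1)$.

Now replace $\epsilon$ by $\epsilon+h$. Given all the signal parameters, this shifts the Gaussian part of the errors. The likelihood ratio has second moment

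$$\exp\Big(2\sum_t|h(t)|^2/\sigma_0^2\Big)=O(1).$$

By the Cauchy–Schwarz inequality, events of vanishing probability still have vanishing probability after the shift. Thus, for the actual input, $\hat V=V+o_p(1)$ and

$$\hat P=\frac1N\sum_tw_t(\tau_t-\bar\tau)\,\psi_t\big(y'(t)+h(t)\big)e^{-i\tilde\beta t^2}+o_p(N^{-1/2}). \tag{B.4}$$

*Linearization.* Given $(A_k,\beta_k)$, each of the sequences $\psi_t(y'(t))$, $\partial\psi_t(y'(t))-1$ and $\bar\partial\psi_t(y'(t))$ is bounded, centered and pairwise independent. By Taylor's formula and Chebyshev's inequality, we may replace $\psi(y'+h)$ by $\psi(y')+h$ in (B.4). Since $N^2(\tilde\beta-\beta_k)\to0$, we may also replace $\tilde\beta$ by $\beta_k$ in the term containing $\psi(y')$.

As $\sum_tw_t(\tau_t-\bar\tau)=0$, the term containing $h$ equals $iA_kN^2(\beta_k-\tilde\beta)V+o(N^{-1/2})$. Also $A_k/\tilde A\to1$. The correction in (4) is thus $O_p(N^{-2}/\sqrt{\log N})$, and it is retained with high probability. We obtain

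$$N^{5/2}|A_k|(\breve\beta_k-\beta_k)=\frac1{V\sqrt N}\operatorname{Im}\sum_tw_t(\tau_t-\bar\tau)\,\psi_t(y'(t))\,\overline{\xi_k\phi_k(t)}+o_p(1). \tag{B.5}$$

The leading term does not depend on the lattice offset.

*The efficient score.* For $t\in\mathcal T_\ell$ put $\psi_t^*=-\bar\partial\log f_{\ell,0}/J_\ell(0)$. Define $\mathcal G_N$ as the leading term of (B.5), with $\psi_t^*(\epsilon(t))$ in place of $\psi_t(y'(t))$, and with $w^*$ and its own $\bar\tau,V$ in place of $w,\bar\tau,V$.

The variables $\psi_t^*(\epsilon(t))$ are independent and circularly symmetric, with variance $1/J_\ell(0)$. Since $(w_t^*)^2/J_\ell(0)=w_t^*/J(0)$, the Lindeberg theorem gives the stated limit of $\mathcal G_N$.

Integration by parts in $\epsilon(t)$ gives

$$E\big[\psi_t(y'(t))\overline{\psi_t^*(\epsilon(t))}\big]=\frac{E\,\partial\psi_t(y'(t))}{J_\ell(0)}=\frac1{J_\ell(0)}.$$

Therefore

$$E\big|\psi_t(y'(t))-\psi_t^*(\epsilon(t))\big|^2=E|\psi_t(y'(t))|^2-\frac1{J_\ell(0)}. \tag{B.6}$$

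Since $\Lambda_m<\underline a$, we have $q(\Lambda_m)=0$, and (B.3) gives $q_{m+1}\le\bar a^2m^{-1/2}$. Let $N\to\infty$ and then $m\to\infty$. By (B.1), the right side of (B.6) tends to zero and $w$ tends to $w^*$, uniformly over good values of $U$.

By pairwise independence, the leading term of (B.5) then approaches $\mathcal G_N$ in mean square. The probability that the variables $U$ are good tends to one as $m\to\infty$, which completes the proof. ∎

***Proof of Theorem 3.*** We use Fano's argument. Let $P_k$ be the probability that $\beta_k$ is within $N^{-2}$ of the list. If $\beta_k$ were independent of the list, this probability would be at most $1/N$. Data processing for relative entropy gives $I(\beta_k;y)\ge P_k\log N-\log2$.

Write $\mathsf h$ for differential entropy. The rates are independent, and so are the errors. Hence

$$\log N\sum_kP_k-p\log2\le I(\beta_1,\dots,\beta_p;y)\le\sum_t\big[\mathsf h(y(t))-\mathsf h(\epsilon(t))\big].$$

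For $t\in\mathcal T_\ell$ we have $\mathsf h(y(t))\le-E\log f_{\ell,q_0}(y(t))$. The function $-\log f_{\ell,q_0}(z)$ is continuous and bounded below. By Jensen's inequality applied to the Gaussian convolution, it is at most $C(1+|z|^2)$.

Since $y(t)$ converges to $f_{\ell,q_0}$ in law and its second moment converges, this upper bound tends to the entropy of $f_{\ell,q_0}$. By de Bruijn's identity, the right side of the display is at most $(\mathcal C+o(1))N$. Finally, $p=o(N)$. ∎

***Proof of Corollary 1.*** Put $b=\mathcal C/\alpha>1$ and $a(x)=\sqrt{b/J(x)}$ for $x\in[0,q_0]$. Let $\nu$ be the image of the measure $J(x)\,dx/b$ under $a$, and take the $a_k$ to be $\lfloor\alpha n\rfloor$ equally spaced quantiles of $\nu$. Then $\nu(\mathbb R)=\alpha$ and $\int a^2\,d\nu=q_0$.

For $\lambda\ge a(0)$ we have $q(\lambda)=\max\{x\le q_0:a(x)\le\lambda\}$, so $\lambda^2J(q(\lambda))\ge b>1$. For $\lambda<a(0)$ we have $q(\lambda)=0$. Therefore $\lambda^*=J(0)^{-1/2}<a(0)$, and we may take $\underline a=a(0)$. ∎
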